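\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jk}{\langle k\rangle}
\newcommand{\I}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}

\title{The Spectrum Does Not Determine the Rate of Kernel Classifiers in Periodic Sobolev Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai, Li, Huang and Lin proved that kernel classifiers attain the minimax rate $\eps_n=n^{-s\beta/(2s\beta+2)}$ in Sobolev space. They proposed to assess a given problem by reading the smoothness $s$ from its \emph{spectrum}, the magnitudes of the coefficients of the regression function in the kernel eigenbasis. We determine how far their rate can be improved for a fixed distribution, and we show that the spectrum does not determine the rate. We consider uniform inputs on the torus, the periodic Sobolev kernel, and gradient flow with their stopping time. Every power-law spectrum can be changed in finitely many terms so that the distributions with exactly this spectrum have the following properties. Their regression learning curves coincide, but their classification excess risks take every order $\eps_n^\gamma$ with $1<\gamma<\min\{2,1+2/(s\beta)\}$ or $\gamma=2$. Fixing the Bayes risk and the margin distribution near zero still does not fix $\gamma$. For nonincreasing $\omega_n$, one of them has excess risk $\gtrsim\omega_n\eps_n$ for all large $n$ if and only if $\sum\omega_n^2/n<\infty$. Over the Sobolev space itself, the criterion is $\sum\omega_n/n<\infty$. The main tool is an extension theorem that prescribes all Fourier magnitudes of a bounded function together with its values on a cube.
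\end{abstract}

\section{Introduction}

We consider binary classification from $n$ independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$. Let $\mu$ be the law of $X$, let $\eta(x)=\PP(Y=1\mid X=x)$, and put $f=2\eta-1$. The Bayes rule is $\sign f$, and the excess risk of an estimator $\hat f$ is
\[
\cE(\hat f)=\int|f|\,\I\{\sign\hat f\ne\sign f\}\,d\mu .
\]
Let $\cH$ be a Sobolev reproducing kernel Hilbert space (RKHS) with eigenvalue decay rate $\beta$. Lai, Li, Huang and Lin \cite{lai} showed that early-stopped gradient flow attains the minimax rate
\[
\eps_n=n^{-\frac{s\beta}{2(s\beta+1)}}
\]
over balls of the interpolation space $[\cH]^s$. They then used this rate to interpret individual datasets. They fit a power law to the magnitudes of the coefficients of $f$ in the kernel eigenbasis, convert the slope into a value of $s$, and compare datasets by this value.

This use of a minimax theorem raises two questions. The least favourable distribution changes with $n$, so how much faster than $\eps_n$ must a \emph{fixed} distribution be learned? And if all the coefficient magnitudes were known exactly, would they determine the rate?

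The second question is not settled by the usual hard examples. In those examples $f$ is very small on a large set, which forces delicate cancellations among its coefficients. When all the magnitudes are prescribed, only the phases are left to produce these cancellations, and they must also keep $|f|\le1$. We show that the phases suffice.

\subsection{Our contribution}

We work with uniform inputs on the torus and the periodic Sobolev kernel. The kernel classifier is gradient flow with the stopping time of \cite{lai}.
\begin{itemize}
\item[$i)$] We prove that every power-law spectrum becomes \emph{flexible} after finitely many of its terms are changed. This means that on some cube, functions with exactly this spectrum reproduce every sufficiently small continuous function whose coefficients decay at least as fast (Theorem~\ref{thm:ext}).
\item[$ii)$] We find sharp summability tests for the slowest learning curve of a fixed distribution (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For example, some $f\in[\cH]^s$ has excess risk $\gtrsim\eps_n(\ln n)^{-q}$ for all large $n$ if and only if $q>1$. Within one flexible spectrum, the condition is $q>1/2$.
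\item[$iii)$] We show that one flexible spectrum carries an interval of classification exponents, as well as the rate $\eps_n^2$. An interval remains after the Bayes risk and the margin distribution near zero are also fixed (Theorem~\ref{thm:exp}).
\item[$iv)$] We show that the minimax rate over all learning methods is still $\eps_n$ when a flexible spectrum is known exactly (Theorem~\ref{thm:all}).
\end{itemize}

\subsection{Related works}

Learning curves of kernel regression can be computed from the eigenvalues of the kernel and the spectrum of the target \cite{bordelon,spigler,ligan}. For classification, \cite{cui} derived rates from source and capacity exponents in a Gaussian design model. Our examples show that no such formula holds for all targets of an actual Sobolev kernel.

Without a margin condition, classification and regression have the same minimax rate over standard smoothness classes \cite{yang,lai}. Margin conditions give faster rates \cite{at}. For a fixed distribution, \cite[Theorem 6.5]{dgl} shows that the excess risk of a consistent plug-in rule is of smaller order than its $L^2$ error, without quantifying the gain. In the other direction, \cite{antos} gives fixed distributions that come arbitrarily close to the minimax rate along a subsequence of sample sizes. Our lower bounds hold for all large $n$, and for the kernel classifier they are matched by upper bounds. We know of no earlier classification lower bound for a Sobolev kernel in which the whole spectrum is prescribed.

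In harmonic analysis, every square-summable sequence is dominated by the Fourier magnitudes of a continuous function \cite{dkk}. We need equality, together with prescribed local values. Our construction borrows three ideas. The first is to correct the modulus of a coefficient by a random perturbation, as in work on unimodular polynomials \cite{korner,kahane}. The second is to remove a quadratic deficit by successive orthogonal corrections \cite{nash}. The third is the Salem--Zygmund bound for random trigonometric sums \cite{sz}.

\section{Preliminaries}

Let $\mathcal X=\T^d=\mathbb R^d/\mathbb Z^d$ and let $\mu$ be the uniform distribution. A function $f:\T^d\to[-1,1]$ then specifies the law $P_f$ of $(X,Y)$. We write $e_k(x)=e^{2\pi\mathrm i k\cdot x}$, $g[k]=\int g\,\overline{e_k}\,d\mu$ and $\jk=(1+|k|^2)^{1/2}$ for $k\in\mathbb Z^d$.

\subsection{Sobolev RKHS and Spectrum}

Fix $r>d/2$ and let
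\[
K(x,x')=\sum_k\lambda_ke_k(x-x'),\qquad\lambda_k=\jk^{-2r}.
\]
Then $\cH=H^r(\T^d)$, $\beta=2r/d$ and $[\cH]^s=H^{rs}(\T^d)$. We fix $s>0$ and put
\[
a=rs,\qquad p=a+d/2,\qquad\text{so that}\quad\eps_n=n^{-a/(2a+d)}.
\]
The \emph{spectrum} of $f$ is the sequence $(|f[k]|)_k$. For a positive sequence $c$ with $c_{-k}=c_k$, define
\[
\cF(c)=\{f:\T^d\to[-1,1]\ :\ |f[k]|=c_k\text{ for every }k\in\mathbb Z^d\}.
\]

\subsection{Kernel Classifiers: Gradient Flow}

Let $K_x=K(x,\cdot)$, let $T_Xg=n^{-1}\sum_ig(X_i)K_{X_i}$, and let $T=\E T_X$. The gradient flow estimator solves
\[
\partial_t\hat f_t=-T_X\hat f_t+n^{-1}\textstyle\sum_iY_iK_{X_i},\qquad\hat f_0=0 .
\]
As in \cite{lai}, we stop at a deterministic time $\nu\asymp n^{\beta/(s\beta+1)}$. The \emph{learning curve} of $f$ is
\[
\cE_n(f)=\E\,\cE(\hat f_\nu).
\]

\paragraph{Notations.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on $f$ and on the fixed parameters. For sequences indexed by $n$, they refer to all sufficiently large $n$. Integrals are taken with respect to $\mu$ unless indicated otherwise.

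\section{Main Results}

\subsection{Assumptions}

We use two alternative descriptions of smoothness $s$.

\begin{assumption}[Source condition]\label{ass:source}
$f\in[\cH]^s$ and $|f|\le1$.
\end{assumption}

\begin{assumption}[Power-law spectrum]\label{ass:power}
$f\in\cF(c)$, where $c_k\asymp\jk^{-p}$.
\end{assumption}

The first is the hypothesis of the upper bound in \cite{lai}. The second is the model behind the smoothness estimator in \cite[Section 5]{lai}: ordered by eigenvalue, the $j$-th magnitude has size $j^{-(s\beta+1)/2}$. Under it, $f\in[\cH]^{s'}$ exactly when $s'<s$. We call such a sequence $c$ a power-law spectrum. No regularity of $k\mapsto c_k$ is required.

\begin{definition}[Flexible spectrum]\label{def:flex}
A power-law spectrum $c$ is flexible if there are a cube $Q\subset\T^d$ and $\delta_0>0$ with the following property. For every real continuous $g$ with $\|g\|_\infty\le\delta_0$ and $|g[k]|\le\delta_0\jk^{-p}$ for all $k$, there is a continuous $f\in\cF(c)$ such that
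\[
f=g\ \text{ on }Q,\qquad f\ge g\ \text{ on }\T^d,\qquad|f|\le1/2,\qquad\textstyle\int f=c_0 .
\]
We call $f$ an extension of $g$.
\end{definition}

\begin{theorem}[Extension]\label{thm:ext}
For all $d\ge1$ and $s>0$, every power-law spectrum agrees with a flexible one outside a finite set of frequencies.
\end{theorem}

The finite change cannot be omitted. For instance, if $c_0>\sum_{k\ne0}c_k$, then every member of $\cF(c)$ is bounded away from zero.

\subsection{Optimality of kernel classifiers for a fixed distribution}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $(\omega_n)$ be positive and nonincreasing.
\begin{itemize}
\item[(i)] If $\sum_n\omega_n/n<\infty$, some $f$ satisfying Assumption~\ref{ass:source} has $\cE_n(f)\gtrsim\omega_n\eps_n$.
\item[(ii)] If $\sum_n\omega_n^2/n<\infty$ and $c$ is flexible, some $f\in\cF(c)$ has $\cE_n(f)\gtrsim\omega_n\eps_n$.
\end{itemize}
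\end{theorem}

The next theorem shows that both summability conditions are necessary.

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass:source} and Assumption~\ref{ass:power}, respectively,
\[
\text{(i)}\quad\sum_n\frac1n\,\frac{\cE_n(f)}{\eps_n}<\infty,\qquad\qquad
\text{(ii)}\quad\sum_n\frac1n\Big(\frac{\cE_n(f)}{\eps_n}\Big)^2<\infty .
\]
\end{theorem}

Thus, on a set of sample sizes of logarithmic density one, every fixed distribution gains a factor $\ln n$ over the minimax rate in the first case, and a factor $\sqrt{\ln n}$ in the second. By Theorem~\ref{thm:lower}, neither power of the logarithm can be increased.

\subsection{Learning curves within one spectrum}

\begin{theorem}[Exponents]\label{thm:exp}
Let $c$ be flexible.
\begin{itemize}
\item[(i)] Some $f\in\cF(c)$, whose decision boundary is a sphere, has $\cE_n(f)\asymp\eps_n^2$.
\item[(ii)] Let $0<\alpha<\min\{1,2/(s\beta)\}$. There are functions $f^\gamma\in\cF(c)$ with
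\[
\cE_n(f^\gamma)\asymp\eps_n^\gamma\qquad\text{for every }\gamma\in\Big[\frac{2(1+\alpha)}{2+\alpha},\,1+\alpha\Big].
\]
They all have the same Bayes risk. Moreover, for some $t_0>0$ and all $0<t<t_0$, the margin probability $\mu(|f^\gamma|\le t)$ is independent of $\gamma$ and of order $t^\alpha$.
\end{itemize}
\end{theorem}

In particular, when $s\beta\le2$, every exponent $\gamma\in(1,2]$ occurs within one spectrum. The left endpoint in (ii) is optimal. Indeed, $\cE(\hat f)\le t\,\mu(|f|\le t)+\|\hat f-f\|_2^2/t$, which is the comparison argument of \cite{at}, and one can take $t=\eps_n^{2/(2+\alpha)}$ and use \eqref{eq:L2} below.

Slow rates within a spectrum are not caused by the choice of algorithm or stopping time.

\begin{theorem}[All learning methods]\label{thm:all}
Let $c$ be flexible. Learning methods may depend on $c$.
\begin{itemize}
\item[(i)] $\inf_{\tilde f_n}\sup_{f\in\cF(c)}\E\,\cE(\tilde f_n)\asymp\eps_n$.
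\item[(ii)] For every sequence of methods $(\tilde f_n)$ and every $q>(s\beta+1)/2$, there is a fixed $f\in\cF(c)$ such that $\PP\big(\cE(\tilde f_n)\ge\eps_n(\ln n)^{-q}\big)\to1$.
\end{itemize}
\end{theorem}

\section{Applications in the Estimation of Smoothness}

The Truncation Estimation of \cite{lai} uses the magnitudes of the projections $p_j=(Y_1,\dots,Y_n)v_j$, where $v_j$ is the $j$-th eigenvector of the kernel matrix. The second moments of these projections cannot distinguish the members of $\cF(c)$, even in finite samples.

\begin{proposition}\label{prop:same}
Take any continuous shift-invariant kernel on $\T^d$ and any $n$. Then each $\E p_j^2$ is constant on $\cF(c)$. So is $\E\|\hat f-f\|_2^2$ for every spectral algorithm $\hat f$ with a deterministic regularization parameter.
\end{proposition}

\begin{proof}
Let $G$ be a bounded matrix-valued function of the differences $X_i-X_j$. We have $Y_i^2=1$, and $\E[Y_iY_j\mid X_1,\dots,X_n]=f(X_i)f(X_j)$ for $i\ne j$. A common translation of the inputs preserves both their law and $G$. Averaging over translations replaces $f(X_i)f(X_j)$ by $\sum_kc_k^2e_k(X_i-X_j)$. Hence $\E\sum_{i,j}G_{ij}Y_iY_j$ depends only on $c$. This covers $p_j^2$. After adding an independent test pair, it also covers $\E(\hat f(X_0)-Y_0)^2=\E\|\hat f-f\|_2^2+1-\sum_kc_k^2$.
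\end{proof}

\paragraph{Comparing two problems.} Even the exact value of $s$ can rank two problems in the wrong order. Let $1/\beta\le s_1<s_2$, with $s_2$ arbitrarily large. Theorem~\ref{thm:exp}(i) gives a problem with a power-law spectrum of smoothness $s_1$ and excess risk $O(n^{-1/2})$. For any learning method, Theorem~\ref{thm:all}(ii) gives one of smoothness $s_2$ whose excess risk is polynomially larger than $n^{-1/2}$.

\paragraph{Limitations} We treat the torus with uniform inputs, and not neural tangent kernels on spheres. Theorems~\ref{thm:lower}--\ref{thm:exp} concern the stopping time of \cite{lai}. We do not classify all possible exponents: those above $2$ are not considered, nor are those in $[1+2/(s\beta),2)$ when $s\beta>2$. Our examples are constructed, and they do not exclude an empirical correlation between $s$ and accuracy on natural data.

\section{Discussion}

For a fixed distribution, the guarantee of \cite{lai} can be improved by a logarithmic factor at most sample sizes, and in general by no power of $n$. Exact knowledge of a flexible spectrum does not change this conclusion. The spectrum fixes the size of the regression error and the margin distribution fixes the size of the ambiguous region. Neither says how much of the error lies in that region, and the examples of Theorem~\ref{thm:exp}(ii) differ in this respect. A statistic that predicts the classification rate would have to capture this overlap.

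\appendix
\section{Appendix}

We first analyse gradient flow and prove the upper bound (A.1 and A.2). We then prove the extension theorem (A.3) and use it to build the examples (A.4--A.6). Write $\eps=\eps_n$ and $h=\nu^{-1/(2r)}$, so that
\[
\eps\asymp h^a\asymp(nh^d)^{-1/2}.
\]

\subsection{Some bounds}

\subsubsection{Approximation error}

Define $f_t$ by $f_t[k]=(1-e^{-t\lambda_k})f[k]$, and let $W$ be the linear map $f\mapsto f_\nu$. Since $e^{-2\nu\lambda_k}\le C\min\{1,(h\jk)^{2a+1}\}$, we have
\begin{equation}\label{eq:bias}
\|Wf-f\|_2^2\le C\sum_k\min\{1,(h\jk)^{2a+1}\}\,|f[k]|^2 .
\end{equation}
This is $O(\eps^2)$ under either assumption.

\begin{lemma}\label{lem:W}
We have $\sup_t\|f_t\|_\infty\le C\|f\|_\infty$. For every integer $m\ge1$ and $h\le 1$:
\begin{itemize}
\item[(a)] if $g$ vanishes on the ball $B(x,\varrho)$, then $|Wg(x)|\le C_m(h/\varrho)^m\|g\|_\infty$;
\item[(b)] $\|Wg-g\|_\infty\le C_mh^m\|g\|_{C^m}$;
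\item[(c)] if $g$ is supported on disjoint cubes of side $\ell$ and has integral zero on each, then $\|Wg\|_\infty\le\Omega(\ell/h)\|g\|_\infty$, where $\Omega$ is a fixed function with $\Omega(0+)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The multiplier of $W$ is $M_h(hk)$, where $M_h(\xi)=\Upsilon(h^2+|\xi|^2)$ and $\Upsilon(y)=1-\exp(-y^{-r})$. Each derivative of $M_h$, including the one of order zero, is $O(\langle\xi\rangle^{-2r})$ uniformly in $h\le1$. As $2r>d$, the inverse Fourier transforms $w_h$ are equicontinuous and satisfy $|w_h(y)|\le C_m(1+|y|)^{-m}$ for all $m$. Also
\[
Wg(x)=\int_{\mathbb R^d}w_h(y)g(x-hy)\,dy .
\]
This gives (a), and the bound on $f_t$ for $t\ge1$. For $t\le1$, use $\sum_k\lambda_k<\infty$.

The function $1-\Upsilon$ vanishes to infinite order at $0$. Hence $\int w_h=1+O(h^m)$, and each higher moment of $w_h$ is $O(h^m)$. Taylor's formula gives (b). For (c), subtract a value of $w_h$ on each cube. This bounds $|Wg(x)|/\|g\|_\infty$ by the integral over $y$ of the oscillation of $w_h$ on $B(y,\sqrt d\,\ell/h)$. By equicontinuity and uniform decay, the integral tends to zero with $\ell/h$, uniformly in $h$.
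\end{proof}

\subsubsection{Estimation error}

\begin{lemma}\label{lem:lin}
We can write $\hat f_\nu=Wf+Z+R$ where, uniformly in $x$ and in $|f|\le1$,
\[
\E Z(x)=0,\qquad\E Z(x)^4\le C\eps^4,\qquad\E\|R\|_2^2=o(\eps^3).
\]
If $|f|\le1/2$, then $\inf_x\PP(Z(x)<-B\eps)\gtrsim1$ for every fixed $B$.
\end{lemma}

\begin{proof}
Let $\zeta_t$ be the centred empirical mean of $(Y_i-f_t(X_i))K_{X_i}$. Then $\partial_t(\hat f_t-f_t)=-T_X(\hat f_t-f_t)+\zeta_t$. Put $Z_t=\int_0^te^{-(t-t')T}\zeta_{t'}\,dt'$ and $Z=Z_\nu$. Duhamel's formula gives the decomposition, with
\[
R=-\int_0^\nu e^{-(\nu-t)T_X}(T_X-T)Z_t\,dt .
\]
Let $T_\nu=T+\nu^{-1}$ and $\|g\|_*=\|T_\nu^{1/2}g\|_\cH\ge\|g\|_2$. For $0<u\le\nu$,
\begin{equation}\label{eq:heat}
\sum_k\lambda_ke^{-u\lambda_k}\le Cu^{-1+1/\beta},\qquad
\|e^{-uT}K_x\|_*^2=\sum_k(\lambda_k+\nu^{-1})\lambda_ke^{-2u\lambda_k}\le Cu^{-2+1/\beta}.
\end{equation}

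\paragraph{Step 1.} The variable $Z(x)$ is the centred mean of $n$ copies of
\[
V=\int_0^\nu(Y-f_t(X))\,(e^{-(\nu-t)T}K_X)(x)\,dt .
\]
The factor $Y-f_t(X)$ is bounded and $\nu^{1/\beta}=h^{-d}$. So \eqref{eq:heat} and Minkowski's inequality give $|V|\le Ch^{-d}$ and $\E V^2\le Ch^{-d}$. Hence $\E Z(x)^4\le C(nh^d)^{-2}+C(nh^d)^{-3}\le C\eps^4$. If $|f|\le1/2$, conditioning on $X$ gives
\[
\operatorname{Var}V\ge\tfrac34\textstyle\sum_k(1-e^{-\nu\lambda_k})^2\gtrsim h^{-d}.
\]
The Berry--Esseen theorem, whose error here is $O(\eps)$, gives the last claim.

\paragraph{Step 2.} Minkowski's inequality and \eqref{eq:heat} also give $\E\|Z_t\|_*^2\le C\eps^2$ for $t\le\nu$. Let $\Theta=\|T_\nu^{-1/2}(T_X-T)T_\nu^{-1/2}\|$. The eigenfunctions are bounded, so the embedding index is $1/\beta$. The operator Bernstein bound of \cite{fs}, restated in the appendix of \cite{lai}, then says the following. For $1/\beta<b\le1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
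\[
\Theta\le C_b(y+\sqrt y),\qquad y=n^{-1}\nu^b\ln(C\nu/\delta).
\]
Take $\delta=(n\nu)^{-2}$ and $b$ close to $1/\beta$. On this event, $\Theta\le\eps^{3/4}\le1/2$ for large $n$. Thus $T_\nu\le2(T_X+\nu^{-1})$, and
\[
\|T_\nu^{1/2}e^{-uT_X}T_\nu^{1/2}\|\le2\sup_{0\le z\le K(0,0)}(z+\nu^{-1})e^{-uz}\le\frac C{1+u}\qquad(0\le u\le\nu).
\]
It follows that $\|R\|_*\le C\eps^{3/4}\int_0^\nu(1+\nu-t)^{-1}\|Z_t\|_*\,dt$. Off the event, we use the fact that $\hat f_\nu$, $Wf$ and $Z$ always have $L^2$ norm at most $C\nu$. Therefore $\E\|R\|_2^2\le C\eps^{7/2}\ln^2n+Cn^{-2}=o(\eps^3)$.
\end{proof}

\subsection{Upper bound on excess risk}

By \eqref{eq:bias} and Lemma~\ref{lem:lin}, for a power-law spectrum $c$,
\begin{equation}\label{eq:L2}
\sup_{f\in\cF(c)}\E\|\hat f_\nu-f\|_2^2\le C\eps^2 .
\end{equation}
At a misclassified point, $|f|\le|\hat f_\nu-f|\le3\max\{|Wf-f|,|Z|,|R|\}$. For any function $D$,
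\begin{equation}\label{eq:split}
\int|f|\,\I\{|f|\le3|D|\}\le\int|f|\,\I\{|f|\le\eps\}+9\|D\|_2^2/\eps .
\end{equation}
Apply this with $D=R$, and apply Markov's inequality to $Z(x)^4$. We obtain
\begin{equation}\label{eq:master}
\cE_n(f)\le\int|f|\,\I\{|f|\le3|Wf-f|\}+C\int|f|\min\{1,\eps^4/f^4\}+C\eps^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) By \eqref{eq:master} and \eqref{eq:split},
\[
\cE_n(f)/\eps_n\lesssim\int\min\{|f|/\eps_n,(\eps_n/|f|)^3\}+\|Wf-f\|_2^2/\eps_n^2+\eps_n .
\]
Multiply by $1/n$ and sum over dyadic ranges of $n$. The sum of the integrands is bounded uniformly in $x$, by two geometric series. By \eqref{eq:bias}, the second terms sum to at most $C\sum_k\jk^{2a}|f[k]|^2<\infty$. The third terms are summable as well.

(ii) Let $H$ be the decreasing rearrangement of $1/|f|$ with respect to the measure $f^2d\mu$, and let $\Psi(u)=\int_0^uH(y)\,dy$. The misclassified set has $f^2d\mu$-measure at most $\|\hat f_\nu-f\|_2^2$. Hence $\cE(\hat f_\nu)\le\Psi(\|\hat f_\nu-f\|_2^2)$. By concavity and \eqref{eq:L2}, $\cE_n(f)\le C\Psi(u_n)$, where $u_n=\eps_n^2$. Now $u_n-u_{n+1}\asymp u_n/n$, and $\Psi(u)/u$ is nonincreasing. Hardy's inequality gives
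\[
\sum_n\frac{\Psi(u_n)^2}{nu_n}\lesssim\int_0^\infty\Big(\frac{\Psi(u)}u\Big)^2du\le4\int_0^\infty H(u)^2\,du=4\mu(f\ne0)\le4.\qedhere
\]
\end{proof}

\subsection{Functions with a prescribed spectrum}

We start from a function whose Fourier coefficients are nearly real and slightly too small. We then enlarge them by corrections that vanish on a fixed cube and are perpendicular to the current coefficients in the complex plane. In this subsection, the constants $C,C_0,C_1$ depend only on $d$ and $p$.

Let $\kappa\ge L\ge16$ be parameters. Define
\[
v_k=(\kappa+|k|)^{-p},\qquad\|u\|_{v,q}=\big\|(u[k]/v_k)_k\big\|_{\ell^q}\quad(q=2,\infty).
\]
Note that $v_k/v_l\le(1+|k-l|/L)^p$. Fix an even $\chi\in C_c^\infty((-2,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. Put
\[
x_0=(\tfrac14,0,\dots,0),\qquad U=x_0+[-\tfrac1L,\tfrac1L]^d,\qquad\chi_\pm(x)=\chi(L(x-x_0))\pm\chi(L(x+x_0)).
\]
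Then $\chi_+$ is even, $\chi_-$ is odd, and both equal $1$ on $U$. We have $\sum_k|\chi_\pm[k]|(1+|k|/L)^p\le C_0$ for some $C_0\ge1$. So multiplication by $\chi_\pm$ has norm at most $C_0$ on $L^2$ and for both weighted norms.

\begin{lemma}\label{lem:signs}
Fix a parity, even or odd. Let $\Lambda$ be a bounded linear map from the real $L^2$ functions of this parity to real $L^2$ functions, with norm at most $4(1+C_0)$ for $\|\cdot\|_{v,2}$. Let $0\le b_k=b_{-k}\le Bv_k$ and $b_0=0$. Then there is a real $\xi$ of this parity such that $|\xi[k]|=b_k$ for all $k$, $\Lambda\xi$ is continuous, and
\[
\|\chi_+\xi\|_{v,\infty}\le CBL^{-1/2},\qquad\|\Lambda\xi\|_\infty\le B\sigma,\qquad\text{where }\sigma=CL^{1/4}\kappa^{-a}\sqrt{\ln\kappa}.
\]
\end{lemma}

\begin{proof}
Assume $B=1$ and let $m=\lceil\sqrt L\rceil$. Partition $\mathbb Z^d$ into arithmetic progressions $I$ with $m$ terms and step $(4,0,\dots,0)$. Let $\mathbb Z^d_+$ contain exactly one point of each pair $\pm k\ne0$. A greedy choice gives signs $s_k$ with
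\[
\Big|\sum_{k\in I\cap\mathbb Z^d_+}s_kb_k\Big|\le\max_{k\in I}v_k\qquad\text{for each }I .
\]
Put $\zeta_I=\sum_{k\in I\cap\mathbb Z^d_+}s_kb_ke_k$. Let $\xi_I=2\re\zeta_I$ in the even case and $\xi_I=2\im\zeta_I$ in the odd case. Let $\xi=\sum_I\tau_I\xi_I$, with independent uniform signs $\tau_I$. The series converges in $L^2$, and $|\xi[k]|=b_k$.

The first bound holds for every choice of the $\tau_I$. We have $\chi_+[k]=2L^{-d}\widehat\chi(k/L)\cos(\pi k_1/2)$, where $\widehat\chi$ is a Schwartz function. For fixed $l$, the cosine in $\chi_+[l-k]$ is constant on $I$. Freeze $\widehat\chi((l-k)/L)$ at one point $k_I\in I$, and bound the error by the mean value theorem. This gives
\begin{align*}
|(\chi_+\zeta_I)[l]|&\le C\Big(1+\frac{m^2}L\Big)L^{-d}\Big(1+\frac{|l-k_I|}L\Big)^{-p-d-1}v_{k_I}\\
&\le\frac{Cv_l}m\sum_{k\in I}L^{-d}\Big(1+\frac{|l-k|}L\Big)^{-d-1}.
\end{align*}
The sum over $I$ is at most $Cv_l/m$. Since $\chi_+$ is real and $v$ is even, the first bound follows.

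For the second, let $P_0$ be the projection onto the frequencies $|k|\le\kappa$, and $P_j$ the projection onto $2^{j-1}\kappa<|k|\le2^j\kappa$. By Cauchy--Schwarz, $|P_ju(x)|\le C(2^j\kappa)^{-a}\|u\|_{v,2}$. The $\xi_I$ have disjoint frequency supports, so $\|\sum_Iy_I\xi_I\|_{v,2}^2\le2m\sum_Iy_I^2$ for real $y_I$. By duality,
\[
\sum_I|P_j\Lambda\xi_I(x)|^2\le Cm(2^j\kappa)^{-2a}\qquad\text{for every }x .
\]
By Bernstein's inequality for trigonometric polynomials, $\|P_j\Lambda\xi\|_\infty$ is at most twice the maximum over a grid of $(C2^j\kappa)^d$ points. Hoeffding's inequality then yields
\[
\E\|P_j\Lambda\xi\|_\infty\le C\sqrt m\,(2^j\kappa)^{-a}\sqrt{\ln(2^j\kappa)}.
\]
Summing over $j$, some choice of the $\tau_I$ has $\sum_j\|P_j\Lambda\xi\|_\infty\le\sigma$.
\end{proof}

\begin{lemma}[One correction]\label{lem:step}
There are $\theta\in(0,1)$ and $L_0$, depending only on $d$ and $p$, such that the following holds for $L\ge L_0$. Let $z\in L^2$ be real, $\delta>0$ and $c_{-k}=c_k$. Suppose that for all $k\ne0$ we have $\re z[k]\ne0$, $|\im z[k]|\le\theta|\re z[k]|$ and
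\begin{equation}\label{eq:deficit}
\tfrac12\delta^2v_k^2\le c_k^2-|z[k]|^2\le2\delta^2v_k^2 .
\end{equation}
Then there is a real continuous $u$ with
\[
u=0\text{ on }U,\qquad u[0]=0,\qquad\|u\|_{v,\infty}\le2\delta,\qquad\|u\|_\infty\le2\delta\sigma,
\]
such that $z+u$ satisfies \eqref{eq:deficit} with $\delta/2$ in place of $\delta$.
\end{lemma}

\begin{proof}
A real odd function $o$ has coefficients $o[k]=\mathrm iq_k$, with $q$ real and odd. Define a real even function $Jo$ by $(Jo)[0]=0$ and $(Jo)[k]=-q_k\im z[k]/\re z[k]$ for $k\ne0$. Then
\begin{equation}\label{eq:perp}
\re\big(\overline{z[k]}\,(o+Jo)[k]\big)=0\qquad\text{for all }k .
\end{equation}
The map $J$ has norm at most $\theta$ on $L^2$ and for both weighted norms. Take $\theta\le1/(2C_0)$. For odd $\xi$, a Neumann series gives an odd solution of
\[
o=(1-\chi_+)\xi-\chi_-Jo .
\]
Set $\Lambda\xi=o+Jo$. This function has mean zero, and it vanishes on $U$ because $\chi_\pm=1$ there. The norm of $\Lambda$ is at most $4(1+C_0)$ in all three senses.

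Apply Lemma~\ref{lem:signs} with $B=2\delta$ and $b_k^2=c_k^2-|z[k]|^2-\delta^2v_k^2/4$ for $k\ne0$. Let $u=\Lambda\xi$. Since $u-\xi=-\chi_+\xi+(1-\chi_-)Jo$,
\[
\|u-\xi\|_{v,\infty}\le C_1(L^{-1/2}+\theta)\delta\le\delta/40
\]
once $\theta$ is small and $L_0$ is large. Hence $\big||u[k]|^2-b_k^2\big|\le\delta^2v_k^2/8$, and in particular $|u[k]|\le2\delta v_k$. By \eqref{eq:perp}, $|(z+u)[k]|^2=|z[k]|^2+|u[k]|^2$. The new deficit therefore lies between $\delta^2v_k^2/8$ and $3\delta^2v_k^2/8$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
There is $M\ge2$, independent of $\kappa$, with $v_k/M\le c_k\le Mv_k$ for $|k|>\kappa$. Put $\delta=\theta/(64M)$ and $\theta'=\theta/20$. We will choose $L$ large in terms of $M$ and $\delta$, then $\kappa$ large, and finally $\delta_0$ small.

\paragraph{Step 1.} Let $\phi(x)=\chi(2Lx)$, $Q=x_0+[-\frac1{2L},\frac1{2L}]^d$ and
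\[
F(x)=\tfrac18\big(\theta'+\phi(x)-\theta'\phi(x-x_0)\big).
\]
Then $0\le F\le1/4$, $F=0$ on $Q$, and $F\ge\theta'/8$ off $U$. For $k\ne0$ we have $F[k]=\frac18\phi[k](1-\theta'(-\mathrm i)^{k_1})$ with $\phi[k]$ real. So $|\im F[k]|\le\theta'|\re F[k]|$. As $F$ is smooth, we can take $\kappa$ so large that
\[
|F[k]|\le L^{-1/2}v_k\quad\text{for }|k|>\kappa,\qquad(M+4\delta)\sigma\le\theta'/16 .
\]

\paragraph{Step 2.} For $|k|>\kappa$, let $b_k=(c_k^2-\delta^2v_k^2)^{1/2}$. For $0<|k|\le\kappa$, let $b_k=0$ if $|\re F[k]|\ge v_k$, and $b_k=2v_k$ otherwise. Apply the even case of Lemma~\ref{lem:signs} with $B=M$ and $\Lambda\xi=(1-\chi_+)\xi$. Put $f^\circ=F+\Lambda\xi$.

The coefficients of $\Lambda\xi$ are real and within $CML^{-1/2}v_k$ of $\pm b_k$. In each of the three cases defining $b_k$, for $L$ large and $k\ne0$,
\[
|\re f^\circ[k]|\ge\tfrac12\max\{v_k/M,|\re F[k]|\},\qquad\text{and hence}\quad|\im f^\circ[k]|\le\tfrac\theta{10}|\re f^\circ[k]| .
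\]
For $|k|>\kappa$ we also have $\big||f^\circ[k]|^2-b_k^2\big|\le CM^2L^{-1/2}v_k^2\le\delta^2v_k^2/4$. We now make the finite change in $c$:
\[
c_k=(|f^\circ[k]|^2+\delta^2v_k^2)^{1/2}\quad(0<|k|\le\kappa),\qquad c_0=\textstyle\int f^\circ .
\]
Here $c_0>0$, since $f^\circ=F\ge0$ on $U$ and $f^\circ\ge\theta'/16$ off $U$. For every $k\ne0$, the deficit $c_k^2-|f^\circ[k]|^2$ now lies between $\frac34\delta^2v_k^2$ and $\frac54\delta^2v_k^2$.

\paragraph{Step 3.} Given $g$ as in Definition~\ref{def:flex}, let $z_0=f^\circ+g-g[0]\phi/\phi[0]$. Then $z_0[0]=c_0$. The parameters $L$ and $\kappa$ are now fixed, so $|f^\circ[k]|\asymp v_k\asymp\jk^{-p}$. For $\delta_0$ small, independently of $g$, the function $z_0$ therefore satisfies \eqref{eq:deficit} and
\[
|\re z_0[k]|\ge v_k/(4M),\qquad|\im z_0[k]|\le\tfrac\theta4|\re z_0[k]|\qquad(k\ne0).
\]
Apply Lemma~\ref{lem:step} repeatedly, with $\delta,\delta/2,\delta/4,\dots$, to obtain corrections $u_0,u_1,\dots$. Together they move the $k$-th coefficient by at most $4\delta v_k\le\frac\theta4|\re z_0[k]|$. So the hypotheses of the lemma hold at every stage. The series $f=z_0+\sum_ju_j$ converges uniformly and the deficits tend to zero. Hence $|f[k]|=c_k$ for all $k$, and $f[0]=c_0$.

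Finally,
\[
f-g-F=\Lambda\xi-g[0]\phi/\phi[0]+\textstyle\sum_ju_j .
\]
The right side vanishes on $U$, and its sup norm is at most $\theta'/8$ for $\delta_0$ small. Thus $f=g$ on $Q$ and $0\le f-g\le3/8$ everywhere. Taking $\delta_0\le1/8$ gives $|f|\le1/2$.
\end{proof}

\subsection{Lower bound for a fixed distribution}

Fix $\psi\in C_c^\infty((0,1)^d)$ that is odd under $x_1\mapsto1-x_1$, has maximum greater than $2$, and has $\pm1$ as regular values. The last property can be arranged by scaling, by Sard's theorem. Divide a cube $S$ with corner $x_S$ and side $\varrho$ into $N^d$ cells of side $\ell=\varrho/N$, where $N\ge4$ is a power of two. A \emph{pattern} on $S$ with mesh $\ell$ is a function
\[
\Pi(x)=\sum_{i\in\{0,\dots,N-1\}^d}\tau_i\,\psi\big((x-x_S)/\ell-i\big).
\]
It is \emph{flat} if $|\tau_i|\le B_0$ for all $i$ and $\|\sum_i\tau_ie_i\|_\infty\le B_0N^{d/2}$. Here $B_0\ge2^{d/2}$ is a constant depending only on $d$, fixed in Section~\ref{sec:all}. Tensor products of Rudin--Shapiro sequences \cite{rudin} give flat patterns with all $\tau_i=\pm1$. We call these \emph{sign patterns}. A \emph{bump of width $\varrho$} is a smooth function supported in a cube of side $C\varrho$, whose derivatives of each order $m\ge0$ are bounded by $C_m\varrho^{-m}$.

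\begin{lemma}\label{lem:fourier}
Let $\Pi_j$ be flat patterns on cubes of side $\varrho_j$, whose meshes $\ell_j=\varrho_j/N_j$ are distinct powers of two. Let $\Phi_j$ be bumps of width $\varrho_j$, possibly zero. Suppose that
\[
\textstyle\sum_j(A_j+N_j^{-a})\le C',\qquad0\le A_j\varrho_j^{d/2}\le w_j\ell_j^a,\qquad w_j\le1 .
\]
Then $g=\sum_jA_j(\Phi_j+\Pi_j)$ is continuous, $\|g\|_\infty\le C$ and $|g[k]|\le C\jk^{-p}$. The constant $C$ depends only on $C'$, $d$, $p$, $\psi$ and the bump constants. If $\sum_jw_j^2<\infty$, then $g\in H^a$.
\end{lemma}

\begin{proof}
The series converges uniformly. For the bumps,
\[
A_j|\Phi_j[k]|\le CA_j\varrho_j^d(\varrho_j\jk)^{-p}\le CN_j^{-a}\jk^{-p},\qquad
A_j\|\Phi_j\|_{H^a}\le CA_j\varrho_j^{d/2-a}\le CN_j^{-a}.
\]
For the patterns, flatness gives
\[
A_j|\Pi_j[k]|\le CA_j\ell_j^dN_j^{d/2}(1+\ell_j|k|)^{-p-1}\le Cw_j\jk^{-p}\min\{(\ell_j\jk)^p,(\ell_j\jk)^{-1}\}.
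\]
Summing over $j$ proves the coefficient bound. The frequencies with $2^l\le\jk<2^{l+1}$ contribute at most $C(\sum_jw_j2^{-|l+\log_2\ell_j|/2})^2$ to $\|\sum_jA_j\Pi_j\|_{H^a}^2$. Young's inequality completes the proof.
\end{proof}

By Lemma~\ref{lem:W}(c), there is $\theta_0>0$ such that $\|W\Pi\|_\infty\le1/4$ for all sign patterns with mesh at most $\theta_0h$.

\begin{lemma}\label{lem:block}
Let $|f|\le1$. Suppose that for each large $n$ there is a cube $S$ of side $\varrho$ on which $f=A(1+\Pi)$, where $\Pi$ is a sign pattern with mesh at most $\theta_0h$. Suppose also that $A\gtrsim\eps$, $A^2\varrho^d\gtrsim\eps^3$, and $\varrho\gtrsim h^b$ for a fixed $b<1$. Then $\cE_n(f)\gtrsim A\varrho^d$.
\end{lemma}

\begin{proof}
Let $S'$ be the concentric cube of side $\varrho/2$. Lemma~\ref{lem:W}(a), with $m$ large, gives $W(f-A(1+\Pi))=o(A)$ uniformly on $S'$. Since $W1=1-e^{-\nu}$, we get $Wf\ge A/2$ on $S'$ for large $n$. The set $S''=\{x\in S':\Pi(x)\le-2\}$ has measure $\gtrsim\varrho^d$, and $f\le-A$ on it. A point of $S''$ is misclassified if $Z>-A/4$ and $|R|\le A/4$ there. Cantelli's inequality gives $\PP(Z(x)>-A/4)\gtrsim1$ uniformly in $x$. On the other hand,
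\[
\int\PP(|R(x)|>A/4)\,d\mu(x)\le16A^{-2}\E\|R\|_2^2=o(\varrho^d).
\]
Integrating over $S''$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell_j=2^{-j}$. Choose powers of two $\varrho_j$ and amplitudes $A_j$ as follows:
\begin{align*}
\text{(i)}\quad&\varrho_j^d\asymp\omega_{2^j}+j^{-2},&A_j&=\ell_j^a,&w_j&=\varrho_j^{d/2};\\
\text{(ii)}\quad&\varrho_j^d\asymp\omega_{2^j}^2+j^{-2},&A_j&=\ell_j^a\varrho_j^{-d/2},&w_j&=1.
\end{align*}
In both cases $\sum_j\varrho_j^d<\infty$, by Cauchy condensation. Dyadic cubes of small enough total volume can be packed into any given cube, by placing them in order of decreasing size. So for $j\ge j_0$ we can choose cubes $S_j$ of side $\varrho_j$ whose concentric doubles $2S_j$ have disjoint interiors. In case (ii) we place them inside $Q$.

Let $\Phi_j$ be a bump supported in $2S_j$ and equal to $1$ on $S_j$, and let $\Pi_j$ be a sign pattern on $S_j$ with mesh $\ell_j$. Lemma~\ref{lem:fourier} applies to $g=\sum_{j\ge j_0}A_j(\Phi_j+\Pi_j)$. For a small constant $t>0$, take $f=tg\in H^a$ in case (i), and take an extension $f\in\cF(c)$ of $tg$ in case (ii).

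Given $n$, let $j$ be the first index with $\ell_j\le\theta_0h$. Then $\ell_j\asymp h$ and $\varrho_j^d\gtrsim(\ln n)^{-2}$, so Lemma~\ref{lem:block} applies to $S_j$. Since $2a+d>1$, we have $2^j\le n$ for large $n$. In both cases,
\[
\cE_n(f)\gtrsim A_j\varrho_j^d\gtrsim\omega_{2^j}\eps\ge\omega_n\eps.\qedhere
\]
\end{proof}

\subsection{Exponents within one spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $x_Q$ be the centre of $Q$, and let $Q'$ be the concentric cube with half the side. In both parts, $f$ will be an extension of a function $tg$ with $tg\ge t_0>0$ off $Q'$. Then $f\ge t_0$ off $Q'$. Suppose that $\mu(|f|\le y)\lesssim y^\alpha$ with $\alpha\le1$, and that $\|Wg-g\|_\infty\lesssim h^{a'}$ with $a'\le a$. Lemma~\ref{lem:W}(a), applied to $f-tg$, gives $|Wf-f|\lesssim h^{a'}$ on $Q'$. So \eqref{eq:master} yields
\begin{equation}\label{eq:up}
\cE_n(f)\lesssim h^{a'(1+\alpha)}+\|Wf-f\|_2^2/t_0+\eps^{1+\alpha}\lesssim h^{a'(1+\alpha)}.
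\end{equation}

(i) Let $g$ be smooth, negative inside a small sphere around $x_Q$, positive outside it, and with nonzero gradient on it. By Lemma~\ref{lem:W}(b), \eqref{eq:up} holds with $\alpha=1$ and $a'=a$. For the lower bound, the set $\{\eps\le f\le2\eps\}$ has measure $\gtrsim\eps$, and $Wf\le B\eps$ on it for a constant $B$. A point of this set is misclassified if $Z<-(B+1)\eps$ and $|R|\le\eps$. By Lemma~\ref{lem:lin}, the first event has probability $\gtrsim1$, while $\int\PP(|R|>\eps)=o(\eps)$. Hence $\cE_n(f)\gtrsim\eps^2$.

(ii) Put $q=d/\alpha$. Since $2/(s\beta)=d/a$, we have $q>a$. Let $G$ be smooth and positive away from $x_Q$, and equal to $|x-x_Q|^q$ near $x_Q$. For $j\ge j_0$, let $S_j$ have side $\varrho_j=2^{-j}$ and centre $x_Q+(8\varrho_j,0,\dots,0)$. The cubes $2S_j$ are disjoint. Let $A_j=\varrho_j^q$, so that $\varrho_j^d=A_j^\alpha$. Let $\phi_j$ be a bump with values in $[0,1]$, supported in $2S_j$ and equal to $1$ on $S_j$.

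Only the meshes depend on $\gamma$. Put $a'=a\gamma/(1+\alpha)\in[2a/(2+\alpha),a]$, and let $\ell_j$ be the power of two in $[A_j^{1/a'},2A_j^{1/a'})$. As $q>a\ge a'$, the $\ell_j$ are distinct and $N_j\ge2^{j(q/a-1)-1}$. Choose $j_0$, independently of $\gamma$, so that $N_j\ge4$ and $2S_j\subset Q'$. With sign patterns $\Pi_j$ on $S_j$, define
\[
g=G+\sum_{j\ge j_0}\big((A_j-G)\phi_j+A_j\Pi_j\big).
\]
A dyadic partition of unity around $x_Q$ rewrites this as $G_0+\sum_jA_j(\Phi_j+\Pi_j)$, where $G_0$ is smooth and $\Phi_j$ is a bump of width $\varrho_j$. Moreover,
\[
A_j\varrho_j^{d/2}=A_j^{1+\alpha/2}\le\ell_j^{a'(1+\alpha/2)}\le\ell_j^a .
\]
By Lemma~\ref{lem:fourier}, there is $t>0$, independent of $\gamma$, such that $tg$ has an extension $f^\gamma\in\cF(c)$.

\emph{Margin and Bayes risk.} Off the cubes $S_j$, the function $g$ is independent of $\gamma$ and comparable to $G$. This region contributes $\asymp y^\alpha$ to $\mu(|g|\le y)$ for small $y$. On $S_j$ we have $g=A_j(1+\Pi_j)$. Its distribution is independent of the mesh and of the signs, because $\psi$ and $-\psi$ have the same distribution. As $\pm1$ are regular values of $\psi$ and $\alpha<1$, the cubes contribute at most $C\sum_jA_j^\alpha\min\{1,y/A_j\}\lesssim y^\alpha$. So the law of $f^\gamma(X)$ on $(-\infty,t_0)$ is independent of $\gamma$ and has the stated margin. The Bayes risk is $\frac12(1-\int|f^\gamma|)$, and $\int|f^\gamma|=c_0+2\int\max\{-f^\gamma,0\}$ is independent of $\gamma$.

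\emph{Rate.} For an integer $m>a$, Lemma~\ref{lem:W} gives
\[
\|Wg-g\|_\infty\lesssim h^m+\textstyle\sum_j\ell_j^{a'}\min\{1,(h/\ell_j)^m\}\lesssim h^{a'}.
\]
So \eqref{eq:up} gives $\cE_n(f^\gamma)\lesssim\eps^\gamma$. Conversely, let $j$ be the first index with $\ell_j\le\theta_0h$. Then $A_j\asymp h^{a'}\gtrsim\eps$, $\varrho_j\asymp h^{a'/q}$ and $A_j^2\varrho_j^d=A_j^{2+\alpha}\gtrsim\eps^3$. Lemma~\ref{lem:block} gives $\cE_n(f^\gamma)\gtrsim A_j^{1+\alpha}\asymp\eps^\gamma$.
\end{proof}

\subsection{Minimax lower bound}\label{sec:all}

An extension depends on $g$ outside $Q$ as well, so observations there may reveal information about $g$. We bound all the available information at once by the covering argument of \cite{yb}. We also need a large supply of flat patterns. For sign sequences this goes back to \cite{spencer}; we use a Gaussian version.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
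The upper bound in (i) follows from \eqref{eq:L2} and $\cE(\hat f)\le\|\hat f-f\|_2$.

\paragraph{Step 1.} The set $\cF'=\{f\in\cF(c):|f|\le1/2\}$ is bounded in the Besov space $B^a_{2,\infty}$. It therefore contains an $\eps$-net for the $L^2$ norm whose log-cardinality is $O(\eps^{-d/a})=O(h^{-d})$ \cite{et}. Let $\mathbb Q_n$ be the average of $P_{f'}^{\otimes n}$ over the net. For $f,f'\in\cF'$, the $\chi^2$ divergence of $P_f$ from $P_{f'}$ is
\[
\int\frac{(f-f')^2}{1-f'^2}\le\frac43\|f-f'\|_2^2 .
\]
Since $n\eps^2\asymp h^{-d}$, Cauchy--Schwarz gives a constant $C_2$ such that
\begin{equation}\label{eq:change}
P_f^{\otimes n}(E)^2\le e^{C_2h^{-d}}\,\mathbb Q_n(E)\qquad\text{for all }f\in\cF'\text{ and all events }E .
\end{equation}

\paragraph{Step 2.} Consider a pattern $\Pi$ on $S$ with $D=N^d$ independent standard Gaussian coefficients. By Bernstein's inequality, flatness follows from $C_dD$ conditions of the form $|\langle\tau,y\rangle|\le B_0/4$ with $|y|\le1$. These control the coordinates, and the real and imaginary parts of $D^{-1/2}\sum_i\tau_ie_i$ on a grid. \v{S}id\'ak's inequality \cite{sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So we can fix $B_0$ such that $\Pi$ is flat with probability at least $e^{-D/100}$.

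Say that a classifier $\varphi:\T^d\to\{\pm1\}$ \emph{fits} $\Pi$ if
\[
\int|\Pi|\,\I\{\varphi\ne\sign\Pi\}<\varrho^d\|\psi\|_1/20 .
\]
Fix $\varphi$. On the $i$-th cell, one of the two signs of $\tau_i$ makes the integral at least $|\tau_i|\ell^d\|\psi\|_1/2$. So each cell independently contributes at least $\ell^d\|\psi\|_1/4$ with probability greater than $0.3$. By Hoeffding's inequality, $\varphi$ fits $\Pi$ with probability at most $e^{-D/50}$. Conditionally on flatness, this probability is at most $e^{-D/100}$.

Let $E_n(\Pi)$ be the set of samples for which $\sign\tilde f_n$ fits $\Pi$, and suppose that
\begin{equation}\label{eq:D}
D\ge200(C_2+2)h^{-d}.
\end{equation}
Draw $\Pi$ conditionally on flatness. By Fubini's theorem and Markov's inequality, $\mathbb Q_n(E_n(\Pi))\le e^{-D/200}$ with probability at least $1-e^{-D/200}$. In that case \eqref{eq:change} gives
\begin{equation}\label{eq:fit}
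P_f^{\otimes n}(E_n(\Pi))\le e^{-h^{-d}}\qquad\text{for every }f\in\cF' .
\end{equation}

\paragraph{Step 3.} For (i), fix a cube $S\subset Q$ whose side is a power of two. Take the smallest $N$ satisfying \eqref{eq:D}, so that $\ell\asymp h$, and a flat $\Pi$ satisfying \eqref{eq:fit}. By Lemma~\ref{lem:fourier}, $t\ell^a\Pi$ has an extension $f\in\cF'$, with $t>0$ independent of $n$. Off $E_n(\Pi)$, the excess risk under $f$ is $\gtrsim\ell^a\asymp\eps$.

For (ii), note that $p/d=(s\beta+1)/2$, and choose $b>1$ with $bp/d<q$. For $j\ge j_0$, take disjoint cubes $S_j\subset Q$ whose sides are powers of two with $\varrho_j^d\asymp j^{-b}$. Let $\ell_j=2^{-j}$ and $A_j=\ell_j^a\varrho_j^{-d/2}$, and draw flat patterns $\Pi_j$ as in Step 2. Let $j(n)$ be the first index for which $D=N_j^d$ satisfies \eqref{eq:D}. Then $N_{j(n)}\asymp1/h$ and $j(n)\asymp\ln n$.

The probabilities $e^{-D/200}$ are summable in $n$. By the Borel--Cantelli lemma, we can fix the patterns so that \eqref{eq:fit} holds for $\Pi_{j(n)}$ and all large $n$. Let $f$ be an extension of $t\sum_jA_j\Pi_j$, which exists for small $t$ by Lemma~\ref{lem:fourier}. With probability at least $1-e^{-h^{-d}}$, and with $j=j(n)$,
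\[
\cE(\tilde f_n)\gtrsim A_j\varrho_j^d=N_j^{-a}\varrho_j^{\,p}\asymp\eps_n(\ln n)^{-bp/d}.
\]
This exceeds $\eps_n(\ln n)^{-q}$ for large $n$.
\end{proof}

\end{document}
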